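\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}

\title{A short proof of first-order weak convergence\\
for an integrator of confined Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leimkuhler, Sharma and Tretyakov proved that an Euler step in momentum followed by a
billiard flight approximates specularly reflected Langevin dynamics in a smooth bounded
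domain with weak error $\mathcal O(h)$, and its Gibbs averages with error
$\mathcal O(h+e^{-\lambda T})$. They assume a drift of linear growth and polynomial bounds
on derivatives of the solution of the backward Kolmogorov equation, with exponential decay
of these bounds in the ergodic case. We give one short proof of both theorems, under
hypotheses implied by theirs. After a first-order correction of the Kolmogorov solution,
the error of a flight is exactly the error of a rectangle rule, whatever the number of
collisions. A virial identity bounds it by terms that telescope.
\end{abstract}

\section{Introduction}

Elastic reflection is a natural way to keep a Langevin sampler inside a prescribed region.
It is easy to implement, but it complicates the error analysis: the momentum jumps at the
wall, and near a curved wall it can jump many times within one step. This note shows that
a first-order error bound requires no expansion of the numerical solution around these
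collisions.

Let $G\subset\R^d$ be a bounded domain with outward unit normal $n$, and write
$R_qp=p-2(n(q)\cdot p)n(q)$ for $q\in\partial G$. Confined Langevin dynamics is the process
in $\bar G\times\R^d$ given by
\begin{equation}\tag{CLD}\label{cld}
\begin{aligned}
&dQ=P\,dt,\qquad dP=b(Q,P)\,dt+\sigma\,dW &&\text{while } Q(t)\in G,\\
&P(t)=R_{Q(t)}P(t^-) &&\text{when } Q(t)\in\partial G,
\end{aligned}
\end{equation}
where $\sigma>0$ and $W$ is a standard Wiener process in $\R^d$. As in \cite{LST}, a
solution has finitely many collisions in bounded time; see \cite{BJ} and
\cite[Section~2]{LST} for well-posedness. The case used for sampling is
\begin{equation}\tag{ECLD}\label{ecld}
b(q,p)=-\nabla U(q)-\gamma p,\qquad \sigma^2=2\gamma/\beta,\qquad \beta,\gamma>0.
\end{equation}

\subsection{Motivation and related work}

\paragraph{Integrators} Bossy, Jabir and Maftei \cite{BJM} obtained weak order one for a
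symmetrized Euler scheme in a half-space. Curved domains were treated by Leimkuhler, Sharma
and Tretyakov \cite{LST}, whose Theorems~3.1 and~3.2 on the scheme [PA$_c$] are the results
reproved here. Their argument occupies a proposition and seven lemmas. It unwinds the
collisions within a step by repeated Taylor expansion, and it controls the resulting sums
through discrete boundary value problems. This takes three Lyapunov functions: one for a
single flight, one for finite time and one for long time.\footnote{This describes the text
of \cite{LST} before its revision of December 2026. The revision changes the regularity
hypothesis and still identifies the collision estimates as the main difficulty.
Remark~\ref{rem:compare} covers both forms of the hypothesis.}

\paragraph{The continuous problem} Ros-Oton and Weidner \cite{RW} found the optimal
boundary regularity for kinetic Fokker--Planck equations with specular reflection. In
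particular, two derivatives in position cannot be expected in general. Hypocoercive rates
of convergence to equilibrium are given in \cite{DFZ}. We use neither result. Like
\cite{LST}, we take derivative bounds for the Kolmogorov solution as a hypothesis.

\subsection{Contributions and overview}

Let $u$ solve the backward Kolmogorov equation and let $L$ be the momentum part of the
generator. We follow $v=u+hLu$ along the numerical chain. The momentum step turns $u$ into
$v$ in expectation, up to $\mathcal O(h^2)$. Along a flight $x(s)$ from $x$ to $x'$, the
Kolmogorov equation and its boundary condition give the exact formula
\[
v(x')-u(x)=\int_0^h\big[Lu(x')-Lu(x(s))\big]\,ds .
\]
This formula replaces all expansions around collisions. Its right-hand side is at most $h$
times the variation of $Lu$ along the flight. Up to $\mathcal O(h)$, that variation is
bounded by the decrease of one explicit function $\psi$, so the errors telescope. No
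discrete boundary value problem is needed, and the same inequality serves for finite and
for long times. The geometric ergodicity invoked in \cite{LST} is replaced by an
integration by parts.

Several ingredients are borrowed. Telescoping the Kolmogorov solution is the classical
method of weak error analysis \cite{TT,MT}, and $v$ is a perturbed test function in the
spirit of \cite{Ku}. The function $\psi$, a weighted normal component of the momentum, is
essentially the boundary term of the Lyapunov functions in \cite{LST}. We use it directly,
as in the virial theorem of Clausius \cite{Cl}; compare the bounds on the reflection term
in \cite{LS}.

Section~\ref{sec:pre} lists the hypotheses, Section~\ref{sec:method} states the scheme and
the two theorems, and Section~\ref{sec:proofs} proves them.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} We put $\jp p=(1+|p|^2)^{1/2}$ and $\Omega=(0,T)\times G\times\R^d$, and
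$D_p^j$ denotes the tensor of $p$-derivatives of order $j$. Let
\[
Y=\partial_t+p\cdot\nabla_q,\qquad L=b(q,p)\cdot\nabla_p+\tfrac{\sigma^2}{2}\Delta_p ,
\]
where $Y$ is read as the derivative along the line $s\mapsto(t+s,q+sp,p)$.

\begin{assumption}\label{as:1}
The set $G$ is open, bounded and connected, with $C^2$ boundary. The drift $b$ is
continuous on $\bar G\times\R^d$, and $|b(q,p)|\le K\jp p$ for some $K>0$.
\end{assumption}

We fix a $C^1$ vector field $\nu$ on $\R^d$ that equals $n$ on $\partial G$, for example a
cut-off of the gradient of the signed distance to $\partial G$.

\subsection{The Kolmogorov equation for (\ref{cld})}

The backward problem for an observable $\varphi$ is
\begin{align}
Yu+Lu&=0\quad\text{in }\Omega,\qquad u(T,\cdot)=\varphi,\label{pde}\\
u(t,q,p)&=u(t,q,R_qp)\quad\text{for }q\in\partial G.\label{bc}
\end{align}

\begin{assumption}\label{as:2}
Problem \eqref{pde}--\eqref{bc} has a solution $u\in C(\bar\Omega)\cap C^1(\Omega)$ with
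$\nabla_qu$ continuous on $(0,T)\times\bar G\times\R^d$. The derivatives $Y^2u$ and
$D_p^ju$, $j\le4$, are continuous in $\Omega$, and for some $K'>0$, $r\ge0$ and
$\lambda\ge0$,
\begin{equation}\label{bound}
|\nabla_qu|+|Y^2u|+\sum_{j=1}^4|D_p^ju|\le K'\omega(t)\jp p^r\quad\text{in }\Omega,
\qquad \omega(t):=e^{-\lambda(T-t)}.
\end{equation}
\end{assumption}

For a fixed $T$ one may take $\lambda=0$. The weight $\omega$ is there so that both
theorems can be proved at once.

We record two routine consequences. First, by \eqref{bound}, the difference quotients of
$u$ in $p$ converge uniformly on bounded subsets of $\Omega$, hence on their closures, and
then so do those of $\nabla_pu$. Thus $\nabla_pu$, $D_p^2u$ and
\[
g:=Lu
\]
are continuous on $\bar\Omega$ and keep their bounds there. Both $u$ and $g$ are
$\mathcal O(\jp p^{r+1})$. Since $\partial_tu=-g-p\cdot\nabla_qu$, the function $u$ is $C^1$
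on $(0,T)\times\bar G\times\R^d$.

Second, for \eqref{cld} started at $(Q_0,P_0)\in G\times\R^d$ we have the usual
representation
\begin{equation}\label{fk}
\E\varphi(Q(T),P(T))=u(0,Q_0,P_0).
\end{equation}
Indeed, $u(t,Q(t),P(t))$ does not jump, by \eqref{bc}, and between collisions its
differential is $\sigma\nabla_pu\cdot dW$, by \eqref{pde}. It is a martingale because
$\sup_{t\le T}|P(t)|$ has all moments: collisions preserve $|P|$, so the standard estimate
for drifts of linear growth applies.

\subsection{Ergodicity}

For \eqref{ecld}, the quantity to be computed is the Gibbs average
\[
\bar\varphi=\int_{G\times\R^d}\varphi\rho\,dq\,dp,\qquad
\rho(q,p)=Z^{-1}e^{-\beta(U(q)+|p|^2/2)},
\]
where $Z$ makes $\rho$ a probability density.

\begin{assumption}\label{as:3}
The coefficients are those of \eqref{ecld} with $U\in C^1(\bar G)$, and
Assumption~\ref{as:2} holds for every $T>0$, with $K'$, $r$ and $\lambda>0$ independent
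of $T$.
\end{assumption}

\begin{remark}\label{rem:compare}
The hypotheses of \cite{LST} imply ours. There $\partial G\in C^4$, $b\in C^{2,2}$ has
linear growth, $U\in C^\infty(\bar G)$, and $u$ and $\nabla_qu$ are continuous up to
$\partial G$. In their earlier form, Assumptions~2.4 and~2.6 of \cite{LST} bound the
$p$-derivatives of $u$ of orders one to four and its $(t,q)$-derivatives of orders one and
two. This gives \eqref{bound} at once. In the form of December 2026, they bound the same
$p$-derivatives together with $\nabla_qu$ and $\nabla_q\nabla_pu$, and they require
$YD_p^ju$, $j\le2$, to be continuous. The first two derivatives of $b$ are then also
assumed to grow polynomially. Commuting $Y$ with $L$ in $Y^2u=-YLu$ gives
\[
Y^2u=L^2u+b\cdot\nabla_qu+\sigma^2\Div_p\nabla_qu-(Yb)\cdot\nabla_pu ,
\]
and \eqref{bound} follows again for a suitable $r$.
\end{remark}

\section{The numerical method}\label{sec:method}

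Let $h=T/N\le1$ and $t_k=kh$, and fix $(Q_0,P_0)\in G\times\R^d$.

\textbf{The flight.} Starting from $(q,p)\in\bar G\times\R^d$, the position moves with
constant velocity while it is in $G$. When it is at $y\in\partial G$ with a velocity
$\tilde p$ whose normal component $a=n(y)\cdot\tilde p$ is nonnegative, the velocity
becomes $R_y\tilde p$. Such a collision may also occur at the first or last instant. The
state after time $h$ is $A_c(q,p;h)$. The speed $|p|$ is constant during a flight.

This is the multiple-collision algorithm of \cite{LST}, which returns a value when the path
meets $\partial G$ finitely many times. As in \cite{LST}, statements about the chain below
presuppose that it is defined, that is, that its flights terminate almost surely. We assume
no bound on the number of collisions or on its moments.

\textbf{The scheme.} One step of [PA$_c$] is
\begin{equation}\label{scheme}
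\hat P_{k+1}=P_k+hb(Q_k,P_k)+\sigma\sqrt h\,\xi_{k+1},\qquad
(Q_{k+1},P_{k+1})=A_c(Q_k,\hat P_{k+1};h).
\end{equation}
The $\xi_k$ are independent copies of a vector $\xi$ with i.i.d.\ components that have all
moments and satisfy $\E\xi^i=\E(\xi^i)^3=0$ and $\E(\xi^i)^2=1$. Discrete laws are allowed.

\begin{theorem}\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $C$, independent of
$h$, such that the chain \eqref{scheme} satisfies
\[
|\E\varphi(Q_N,P_N)-\E\varphi(Q(T),P(T))|\le Ch .
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold. There are constants $C$ and $h_0>0$,
independent of $T$ and $h$, such that for $h\le h_0$ the chain \eqref{scheme} satisfies
\[
|\E\varphi(Q_N,P_N)-\bar\varphi|\le C\big(h+e^{-\lambda T}\big).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

In this section no constant depends on $h$, $T$, $k$ or the point $(t,q,p)$. The constant
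$C$ may change between occurrences, while $C_1$ and $C_2$ are fixed. Put
\[
\ell=r+4,\qquad v=u+hg,\qquad \psi(t,q,p)=\jp p^{r+2}\,\nu(q)\cdot p .
\]

\subsection{Proof of Theorem~\ref{thm:1}}

We need one lemma for the momentum step, one for a single collision and one for a flight.
The first is the usual Euler estimate and does not involve the boundary.

\begin{lemma}\label{lem:kick}
Let $F\in C^4(\R^d)$ satisfy $|D^jF(p)|\le B\jp p^{\ell-j}$ for $1\le j\le4$. For
$(q,p)\in\bar G\times\R^d$ and $\delta=hb(q,p)+\sigma\sqrt h\,\xi$,
\[
|LF(q,p)|\le CB\jp p^\ell,\qquad
|\E F(p+\delta)-F(p)-hLF(q,p)|\le CBh^2\jp p^\ell .
\]
\end{lemma}

\begin{proof}
The first bound follows from $|b|\le K\jp p$. For the second, expand $F$ to third order at
$p$ and use
\[
\E\delta=hb,\qquad \E\delta^{\otimes2}=h\sigma^2I+\mathcal O(h^2\jp p^2),\qquad
\E\delta^{\otimes3}=\mathcal O(h^2\jp p^3).
\]
The remainder is at most $CB(\jp p+|\delta|)^r|\delta|^4$. Since
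$|\delta|\le C\sqrt h\,\jp p(1+|\xi|)$, its mean is at most $CBh^2\jp p^\ell$.
\end{proof}

Unlike $u$, the function $g$ may jump at a collision, but its jump is controlled by the
normal velocity. If $\nabla_pb$ grows polynomially, as in \eqref{ecld}, the mean value
theorem already gives a bound of this kind. The following argument uses no derivative
of $b$.

\begin{lemma}\label{lem:jump}
For $t\in[0,T]$, $q\in\partial G$ and $a=n(q)\cdot p\ge0$,
\[
|g(t,q,p)-g(t,q,R_qp)|\le C\omega(t)\jp p^{r+2}a .
\]
\end{lemma}

\begin{proof}
By continuity we may take $0<t<T$. Write $p=w+an$ and $R_qp=w-an$ with $n=n(q)$, and let a
superscript $\pm$ mean evaluation at $(t,q,w\pm an)$. Choose a curve $q_s$ in $\partial G$
with $q_0=q$ and initial velocity $w$. Put $n_s=n(q_s)$ and $w_s=w-(w\cdot n_s)n_s$. Their
derivatives at $s=0$ satisfy $|\dot n|\le C|p|$ and $|\dot w|\le C|p|^2$. As
$w_s\cdot n_s=0$, condition \eqref{bc} reads
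\[
u(t+s,q_s,w_s+an_s)=u(t+s,q_s,w_s-an_s).
\]
Differentiate at $s=0$ and substitute
$\partial_tu^\pm+w\cdot\nabla_qu^\pm=-g^\pm\mp a\,n\cdot\nabla_qu^\pm$. The result is
\[
g^+-g^-=\dot w\cdot(\nabla_pu^+-\nabla_pu^-)
+a\,\dot n\cdot(\nabla_pu^++\nabla_pu^-)-a\,n\cdot(\nabla_qu^++\nabla_qu^-).
\]
The bound on $D_p^2u$ gives $|\nabla_pu^+-\nabla_pu^-|\le C\omega(t)\jp p^ra$, and
\eqref{bound} controls the other two terms.
\end{proof}

\begin{lemma}\label{lem:flight}
Consider a flight from $x=(t,q,p)$ to $x'=(t+h,q',p')$, where $0\le t\le T-h$ and
$(q',p')=A_c(q,p;h)$. Then
\[
|v(x')-u(x)|\le C_1h\,\omega(t+h)\big[\psi(x)-\psi(x')+C_2h\jp p^\ell\big].
\]
\end{lemma}

\begin{proof}
Let $x(s)=(t+s,q(s),p(s))$ be the state during the flight, and let $J$ be the sum of the
normal velocities $a$ over its collisions. The function $u(x(s))$ has no jumps, by
\eqref{bc}, and its derivative between collisions is $-g(x(s))$, by \eqref{pde}. Hence
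\begin{equation}\label{rect}
v(x')-u(x)=\int_0^h\big[g(x')-g(x(s))\big]\,ds .
\end{equation}
Between collisions $g(x(s))$ has derivative $-Y^2u(x(s))$, and Lemma~\ref{lem:jump} bounds
its jumps. Since $|p(s)|=|p|$ and $\omega$ is nondecreasing,
\begin{equation}\label{var}
|g(x')-g(x(s))|\le C_1\,\omega(t+h)\jp p^{r+2}(h+2J),\qquad 0\le s\le h .
\end{equation}
Finally, the virial $\nu(q(s))\cdot p(s)$ drops by exactly $2a$ at a collision, and its
derivative between collisions is at most $C|p|^2$. Therefore
\begin{equation}\label{virial}
2J\le\nu(q)\cdot p-\nu(q')\cdot p'+Ch|p|^2 .
\end{equation}
Insert \eqref{virial} into \eqref{var}, use $\jp{p'}=\jp p$, and apply \eqref{rect}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:1}}]
Let $m_k=\E\jp{P_k}^\ell$ and $M=\max_{k\le N}m_k$. Since $|P_{k+1}|=|\hat P_{k+1}|$,
Lemma~\ref{lem:kick} for $V(p)=\jp p^\ell$ gives
\begin{equation}\label{mom}
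m_{k+1}\le m_k+h\,\E\,LV(Q_k,P_k)+Ch^2m_k\le(1+Ch)m_k .
\end{equation}
So $M\le e^{CT}m_0$, and all expectations below are finite.

Write $X_k=(t_k,Q_k,P_k)$ and $\hat X_k=(t_k,Q_k,\hat P_{k+1})$, and set $v_k=\E v(X_k)$,
$\psi_k=\E\psi(X_k)$ and $\omega_k=\omega(t_k)$. Lemma~\ref{lem:kick} applies to
$\psi(t,q,\cdot)$ with $B=C$. It also applies to $u(t,q,\cdot)$ with $B=K'\omega(t)$ for
$(t,q)\in(0,T)\times G$, and its conclusion extends to $[0,T]\times\bar G$ by dominated
convergence. Conditioning on $X_k$, we obtain
\[
|\E u(\hat X_k)-v_k|\le Ch^2\omega_kM,\qquad |\E\psi(\hat X_k)-\psi_k|\le ChM .
\]
Together with Lemma~\ref{lem:flight} for the flight from $\hat X_k$ to $X_{k+1}$, this
yields
\begin{equation}\label{step}
|v_{k+1}-v_k|\le C_1h\,\omega_{k+1}(\psi_k-\psi_{k+1})+Ch^2\omega_{k+1}M .
\end{equation}
We sum over $k$. The positive weights $\omega_k$ are nondecreasing and $\omega_N=1$, so
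\[
\sum_{k=0}^{N-1}\omega_{k+1}(\psi_k-\psi_{k+1})
=\omega_1\psi_0+\sum_{k=1}^{N-1}(\omega_{k+1}-\omega_k)\psi_k-\psi_N
\le2\max_k|\psi_k|\le CM .
\]
At the two ends, $|v-u|=h|g|\le Ch\jp p^\ell$ lets us return from $v$ to $u$. Thus
\begin{equation}\label{main}
|\E\varphi(Q_N,P_N)-u(0,Q_0,P_0)|\le ChM\Big(1+h\sum_{k=1}^N\omega_k\Big).
\end{equation}
The right-hand side is at most $Ce^{CT}(1+T)m_0\,h$, and \eqref{fk} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

The constant in \eqref{main} does not depend on $T$, so the collisions need no further
analysis. It remains to compare $u(0,Q_0,P_0)$ with $\bar\varphi$ and to bound $M$
uniformly.

\begin{lemma}\label{lem:gibbs}
Under Assumptions~\ref{as:1} and~\ref{as:3},
$|u(0,Q_0,P_0)-\bar\varphi|\le Ce^{-\lambda T}\jp{P_0}^{r+1}$.
\end{lemma}

\begin{proof}
For the coefficients \eqref{ecld}, equation \eqref{pde} can be written as
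\[
\rho\,\partial_tu=-\Div_q(\rho u\,p)
+\Div_p\big(\rho u\nabla U-\tfrac\gamma\beta\,\rho\nabla_pu\big).
\]
Integrate over $G\times\R^d$. The second term contributes nothing, because $\rho$ is
Gaussian in $p$. The first gives the integral of $-\rho u\,(n\cdot p)$ over
$\partial G\times\R^d$, which vanishes because the integrand changes sign under
$p\mapsto R_qp$. Hence $\int u(t,\cdot)\rho$ is constant in $t$, and
$\int u(0,\cdot)\rho=\bar\varphi$.

Any two points of $G$ are joined in $G$ by a path of length at most $C$. Pass from
$(Q_0,P_0)$ to $(q,p)$ through $(Q_0,0)$ and $(q,0)$, use \eqref{bound}, and let
$t\downarrow0$. This gives
\[
|u(0,Q_0,P_0)-u(0,q,p)|\le Ce^{-\lambda T}\big(\jp{P_0}^{r+1}+\jp p^{r+1}\big).
\]
Integration against $\rho$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:2}}]
For \eqref{ecld} we have $LV=-\gamma\ell V+\mathcal O(\jp p^{\ell-1})\le-2\gamma V+C$,
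since $\ell\ge4$. For a small $h_0\le1/\gamma$ and all $h\le h_0$, the first inequality in
\eqref{mom} then gives $m_{k+1}\le(1-\gamma h)m_k+Ch$. By induction,
$M\le\max(m_0,C/\gamma)$. Moreover, $h\sum_{k=1}^N\omega_k\le1+1/\lambda$. The right-hand
side of \eqref{main} is therefore at most $Cm_0h$ for all $T$, and Lemma~\ref{lem:gibbs}
completes the proof.
\end{proof}

\section{Conclusions}

Both convergence theorems of \cite{LST} follow from the single estimate \eqref{main}, which
rests on the rectangle-rule identity \eqref{rect} and the virial inequality \eqref{virial}.
The argument needs only a $C^2$ boundary and a continuous drift of linear growth, once the
bounds \eqref{bound} on the Kolmogorov solution are granted. Those bounds remain a
hypothesis, as they are in \cite{LST}. We have not considered the second-order splitting
schemes of that paper, for which it gives numerical evidence and a one-step lemma in a
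half-space. Their analysis depends on cancellations in the law of the collision times,
which \eqref{var} discards.

\end{document}
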